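# Regret Minimization versus Minimax Play in Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated zero-sum game with bandit feedback, we ask how small a player's regret can be if her expected total loss relative to the value of the game may not exceed $\beta$. Known guarantees against all strategies require a minimax strategy that plays every action. We drop this requirement and classify all finite games, in normal or extensive form. A game is *transparent* if no exploitable opponent looks like an equilibrium opponent on the path of minimax play. In transparent games, constant risk is compatible with $O(\sqrt{T\log T})$ regret. In all other games, the optimal regret is $\Theta(\sqrt T+T/\beta)$ for $\beta\ge1$. Almost every matrix game is transparent, and so is Kuhn poker. Under a regularity condition that also holds for almost every matrix game, the optimal regret of a transparent game is $(\sigma+o(1))\sqrt{T\log(T/\beta^2)}$ for $1\le\beta=o(\sqrt T)$, where $\sigma$ is given by explicit convex programs. Finally, in every game one can risk a single unit and still win $\Omega(T)$ from every exploitable oblivious opponent.

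## 1 Introduction

Alice plays a finite two-player zero-sum game against Bob for $T$ rounds. She knows the rules but not her opponent, and after each round she sees only her own trajectory and cost. She has two classical options.

**1) Minimax play.** Alice secures the value of the game in expectation, but she may miss a linear gain against a weak opponent.

**2) Regret minimization.** Alice does almost as well as the best fixed response to Bob, but she may end up $\Theta(\sqrt T)$ short of the value.

Müller et al. (2025) asked whether she can have the advantages of both. They showed that she can if her minimax strategy gives every action probability at least $\delta>0$. She then risks one unit and has regret $\tilde O(\sqrt T/\delta)$. However, a single strictly dominated action violates this assumption, and so does Kuhn poker. Their algorithm then competes only with strategies inside the support of the equilibrium. This leaves two questions.

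> **Question 1.** In which games can Alice risk $O(1)$ units and have sublinear regret against *all* strategies?

> **Question 2.** Given a game and a risk budget $\beta$, what is the smallest possible regret?

The answers turn out to depend on whether Bob can be exploitable while *looking* like an equilibrium player to a minimax Alice. If he cannot, Alice can detect his mistakes at no cost. By linear programming duality, she can also turn this evidence into actual winnings, which then pay for unrestricted learning.

**Contributions.**

- We answer Question 1 for every finite game with observed costs. The answer is exactly the *transparent* games, and there constant risk allows $O(\sqrt{T\log T})$ regret (Section 3.2).
- For regular transparent games, we match the upper bound including its leading constant (Section 3.3).
- For all games that are not transparent, we show that the optimal regret is $\Theta(\sqrt T+T/\beta)$, with no logarithmic gap (Section 4). The upper bound holds in every game. It implies that risking one unit to win $\Omega(T)$ needs no assumption on the equilibrium.
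- We show that Kuhn poker is transparent. We also solve almost every matrix game with random $\pm1$ outcomes, where the optimal regret at unit risk is
$$\Big(\sqrt{(1-V^{\star2})(1/\delta-1)}+o(1)\Big)\sqrt{T\log T}.$$
Here $V^\star$ is the value and $\delta$ is the smallest *nonzero* probability in Alice's minimax strategy (Section 5).

### 1.1 Related Work

Under *full information*, the trade-off between loss to a default strategy and regret is well understood (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). Regret of order $\sqrt{T\log(T/\beta^2)}$ already appears there. Our first algorithm borrows the view of learning as betting from Kelly (1956) and Orabona and Pál (2016). Zhang et al. (2022) obtain optimal leading constants for unconstrained online learning.

Under *bandit feedback*, Lattimore (2015) showed that regret $\beta$ to one fixed arm forces regret $\Omega(T/\beta)$ to another. Our Theorem 4.4 adapts his two-point argument. Müller et al. (2025) avoid this bound through full support, and Hu et al. (2026) improve their rate on the simplex to $\tilde O(\sqrt{T/\delta})$ under the same assumption. These works allow arbitrary cost vectors and control the regret to a comparator. We control the loss relative to the value, and we use the fact that Bob must play inside the known game.

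In *safe opponent exploitation*, the idea of risking only what has been won is due to McCracken and Bowling (2004) and Ganzfried and Sandholm (2015). The latter also characterize safe strategies, but give no regret bound. Our bankroll arguments build on this idea. Guo (2026) and Li and Huang (2026) bound the exploitability of each round's strategy, which permits a total loss linear in $T$. Gauthier et al. (2026) detect deviations from equilibrium by betting with fictitious wealth, whereas our bets have to be realized as strategies of the game.

Transparency is close in spirit to self-confirming equilibrium (Fudenberg and Levine, 1993). It also resembles the observability conditions that classify partial monitoring without a risk constraint (Bartók et al., 2014).

## 2 Preliminaries

**Games.** We treat normal-form games (NFGs) and extensive-form games (EFGs) together. A *game* consists of a set $\mathcal O$ of $N$ observations, a cost function $c:\mathcal O\to[-1,1]$, and polytopes $\mathcal P,\mathcal P'\subseteq[0,1]^{\mathcal O}$ with $\langle\mu,\nu\rangle=1$ for all $\mu\in\mathcal P$, $\nu\in\mathcal P'$. If Alice plays $\mu$ and Bob plays $\nu$, she observes $o$ with probability $\mu(o)\nu(o)$. Her expected cost is the bilinear form
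$$V(\mu,\nu)=\sum_o\mu(o)\nu(o)c(o).$$
We fix a finite family $\mathcal A$ of *pure strategies* with convex hull $\mathcal P$, and set $\Lambda=1+\log|\mathcal A|$.

This covers every finite EFG with perfect recall in which Alice observes her cost. An observation $o$ lists her infosets, her actions and whatever she is told at the end. Then $\mu(o)$ is the product of her action probabilities along $o$, and $\nu(o)$ is the probability of $o$ when she takes those actions. Random costs are modeled as chance moves. Thus $N$ is at most the number of leaves, and $\Lambda\le1+X\log A$ for $X$ infosets with $A$ actions each. NFGs are the case of one simultaneous move.

We shift and rescale $c$ so that the value of the game is zero. Bob's *exploitability* is $e(\nu)=-\min_\mu V(\mu,\nu)\ge0$. The sets of minimax strategies are
$$\mathcal M=\{\mu\in\mathcal P:\max_\nu V(\mu,\nu)=0\},\qquad \mathcal M'=\{\nu\in\mathcal P':e(\nu)=0\}.$$
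We fix some $\mu^\star\in\mathcal M$. Asymptotic notation hides constants that depend on the game.

**Risk and regret.** In round $t$, the players simultaneously choose $\mu^t$ and $\nu^t$ based on $o^1,\dots,o^{t-1}$ and private randomness. Then $o^t$ is drawn. In particular, Bob is adaptive. We write $\mathbb E_t$ for the expectation over round $t$, given the past and $(\mu^t,\nu^t)$. The *risk* and the *regret* of Alice's algorithm are
$$\sup_{\text{Bob}}\ \mathbb E\sum_{t=1}^TV(\mu^t,\nu^t)\qquad\text{and}\qquad\sup_{\text{Bob}}\ \max_{\mu\in\mathcal P}\ \mathbb E\sum_{t=1}^T\big(V(\mu^t,\nu^t)-V(\mu,\nu^t)\big).$$
Let $R^\star(T,\beta)$ be the infimum of the regret over algorithms with risk at most $\beta$.

In lower bounds we may assume that $\mu^t$ is a function of $o^1,\dots,o^{t-1}$. Indeed, replace $\mu^t$ by its conditional mean given these observations. Since the probabilities factorize, this mean does not depend on Bob's strategy, and the law of the observations is unchanged.

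**Transparency.** The *equilibrium path* is
$$S=\{o:\mu(o)>0\text{ for some }\mu\in\mathcal M\}.$$
Let $\mathcal M^\circ$ be the set of $\mu\in\mathcal M$ that are positive on all of $S$. By convexity, it is dense in $\mathcal M$. We view $\mathbb R^S$ as the set of vectors that vanish outside $S$.

**Definition 2.1.** A strategy $\nu\in\mathcal P'$ is a *mimic* if it agrees on $S$ with some $\nu^\star\in\mathcal M'$. The game is *transparent* if every mimic lies in $\mathcal M'$, and *opaque* otherwise. It is *regular* if, for every $\nu\in\mathcal M'$ and every best response $\mu$ to $\nu$, no $o\notin S$ satisfies $\mu(o)>0=\nu(o)$.

**Definition 2.2.** A *test* is a vector $w\in\mathbb R^S$ with $\langle w,\nu\rangle\le0$ for all $\nu\in\mathcal M'$. A *certificate* for $a\in\mathcal A$ is a pair of $\mu\in\mathcal M^\circ$ and a test $w$ such that
$$\langle w,\nu\rangle\ge V(\mu,\nu)-V(a,\nu)\quad\text{for all }\nu\in\mathcal P'.\tag{1}$$
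Let $\mathcal M'_a=\{\nu\in\mathcal M':V(a,\nu)=0\}$ and $Q(\mu,w;\nu)=\sum_{o\in S}\nu(o)w(o)^2/\mu(o)$. With the conventions $\max\emptyset=0$ and $\inf\emptyset=\infty$, define
$$\sigma^2=\max_{a\in\mathcal A}\ \inf_{(\mu,w)\text{ certificate for }a}\ \max_{\nu\in\mathcal M'_a}Q(\mu,w;\nu).$$

When Alice plays $\mu$, the statistic $w(o)/\mu(o)$ has mean $\langle w,\nu\rangle$ and second moment $Q$. A certificate therefore overestimates her regret to $a$, yet has no upward drift against an equilibrium opponent. For each $a$, the infimum is a convex program.

**Theorem 2.3 (Classification).**

1. *If the game is transparent, then $\sigma<\infty$ and, as $T\to\infty$ with $1/T\le\beta=o(\sqrt T)$,*
$$R^\star(T,\beta)\le(\sigma+o(1))\sqrt{T\log(T/\beta^2)}.$$
*Equality holds if the game is also regular.*
2. *If the game is opaque, then $\sigma=\infty$ and, uniformly over $T\ge1$ and $\beta\ge1$,*
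$$R^\star(T,\beta)=\Theta\big(\sqrt T+T/\beta\big).$$

This combines Lemma 3.1 with Theorems 3.2, 3.5, 4.1 and 4.4. Regret $\Omega(\sqrt T)$ is unavoidable unless one strategy is a best response to everything (Remark B.1). So for $\beta\ge1$, the theorem determines $R^\star$ in *every* game up to at most a factor $O(\sqrt{\log T})$.

**Bankrolls.** We call *Exp3* the exponential weights algorithm over $\mathcal A$ with cost estimates $(1+c(o^t))a(o^t)/\mu^t(o^t)$ (Auer et al., 2002). Averaged over the weights, their second moment is at most $4N$. With learning rate $\eta=\sqrt{\Lambda/(2NT)}$, the standard analysis bounds the regret over at most $T$ rounds by
$$\Lambda/\eta+2\eta NT=\sqrt{8N\Lambda T}=:R_0.$$
Comparing with $\mu^\star$ shows that the risk is at most $R_0$ as well. Both of our algorithms try to earn this amount before they switch to Exp3.

**Lemma 2.4.** *Let $\tau\le T$ be a stopping time. Suppose Alice maintains a bankroll $F_t\ge0$ with $F_0=\beta$ and*
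$$V(\mu^t,\nu^t)+\mathbb E_t[F_t-F_{t-1}]\le0\qquad(t\le\tau).\tag{2}$$
*After round $\tau$, she runs Exp3 if $F_\tau\ge R_0$ and plays $\mu^\star$ otherwise. Then her risk is at most $\beta$.*

*Proof.* Her expected cost is at most $\beta-\mathbb EF_\tau$ up to round $\tau$, and at most $\mathbb EF_\tau$ afterwards. ∎

## 3 Transparent Games

### 3.1 From Tests to Bets

**Lemma 3.1.** *(a) The game is transparent if and only if every $a\in\mathcal A$ has a certificate. (b) In any game, for every test $w$ and all sufficiently large $D$, there is $\pi\in\mathcal P$ with*
$$\langle w,\nu\rangle\le-D\,V(\pi,\nu)\quad\text{for all }\nu\in\mathcal P'.\tag{3}$$

Both parts follow from duality (Appendix A.1). Part (a) says that Alice cannot accumulate regret without accumulating evidence against Bob. Part (b) says that she can bet on this evidence. Putting weight $Ds$ on $\pi$ earns at least $s\langle w,\nu\rangle$ in expectation.

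The strategy $\pi$ may leave the equilibrium path, and Alice may play it very rarely. She can nevertheless account for its earnings with low variance, because $w$ is estimated from minimax play.

### 3.2 Upper Bound

**Theorem 3.2.** *Let the game be transparent and $v>\sigma^2$. There is a constant $C$ such that for all $T$ and $1/T\le\beta\le\sqrt T$,*
$$R^\star(T,\beta)\le\sqrt{vT\log(T/\beta^2)}+C\sqrt T.$$

**Our algorithm.** The parameters are $\varepsilon\in(0,\frac12]$, $D\ge1$ and $\lambda\ge2D^2/\varepsilon$. Put $\lambda'=(1-\varepsilon)^2\lambda$. Alice learns a minimax strategy and a test jointly, over the polytope $Z=Z_1\times Z_2$ with
$$Z_1=\{\mu\in\mathcal M:\mu\ge1/D\text{ on }S\},\qquad Z_2=\{w\in[-D,D]^S:(3)\text{ holds for some }\pi\in\mathcal P\}.$$
We take $D$ large enough that $Z_1\ne\emptyset$. For $o\notin S$ let $\ell_o=0$, and for $o\in S$ let
$$\ell_o(\mu,w)=(1-\varepsilon)\mu(o)c(o)-w(o)+\frac{w(o)^2}{2\lambda'\mu(o)}.$$
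These functions are convex on $Z$. They define the surrogate cost
$$\ell(\mu,w;\nu)=\sum_o\nu(o)\ell_o(\mu,w)=(1-\varepsilon)V(\mu,\nu)-\langle w,\nu\rangle+\frac{Q(\mu,w;\nu)}{2\lambda'}.$$

> **Algorithm 1 (Test and Bet).** Set $F_0=\beta$ and pick any $z^1\in Z$. In rounds $t=1,2,\dots$, while $F_{t-1}<R_0$:
> 1. Write $z^t=(\hat\mu^t,w^t)$, and choose $\pi^t$ satisfying (3) for $w^t$.
> 2. Set the stake $s_t=F_{t-1}/(\lambda+DF_{t-1}/\varepsilon)$.
> 3. Play $\mu^t=(1-Ds_t)\hat\mu^t+Ds_t\pi^t$ and observe $o^t$.
> 4. Set $F_t=F_{t-1}+s_t\,w^t(o^t)/\mu^t(o^t)$.
> 5. Obtain $z^{t+1}$ by a projected gradient step on $\ell_{o^t}/\mu^t(o^t)$, with step size $3\sqrt N/(8D^2\sqrt T)$.
>
> Run Exp3 in the remaining rounds.

In an EFG, $Z$ has a description of polynomial size by the sequence form and duality (von Stengel, 1996). Each round thus requires a linear and a convex quadratic program of polynomial size.

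**Regret analysis.** Let $\tau\le T$ be the last round of the loop, and let $\Phi(F)=\lambda\log F+DF/\varepsilon$. We write $\Delta F$ and $\Delta\Phi$ for the increments in round $t$. The first lemma bounds Alice's cost by the surrogate cost and the growth of her bankroll.

**Lemma 3.3 (One round).** *In any game and for $t\le\tau$, we have $0<F_t\le2F_{t-1}$ and*
$$V(\mu^t,\nu^t)+\mathbb E_t\Delta F\le(1-\varepsilon)V(\hat\mu^t,\nu^t)\le\ell(z^t;\nu^t)+\mathbb E_t\Delta\Phi.\tag{4}$$
*Moreover, for every $z\in Z$,*
$$\mathbb E\sum_{t\le\tau}\big(\ell(z^t;\nu^t)-\ell(z;\nu^t)\big)\le24D^4\sqrt{NT}.\tag{5}$$

The second lemma is where transparency enters. The best surrogate cost is nearly as low as the cost of an unrestricted best response.

**Lemma 3.4 (Surrogate best response).** *Let the game be transparent and $v>\sigma^2$. There are $\varepsilon$, $D$ and $\lambda_0$ such that for all $\lambda\ge\lambda_0$ and $\nu\in\mathcal P'$,*
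$$\min_{z\in Z}\ell(z;\nu)\le\min_{\mu\in\mathcal P}V(\mu,\nu)+\frac v{2\lambda}.$$

We prove both lemmas in Appendix A.2.

*Proof of Theorem 3.2.* Take $\varepsilon$ and $D$ from Lemma 3.4. Let $L=\log(\sqrt T/\beta)$ and $\lambda=\sqrt{vT/(2L+2)}$. Since $0\le L\le\frac32\log T$, this $\lambda$ is large enough for all but finitely many $T$. For the remaining $T$, Alice plays $\mu^\star$ and we enlarge $C$.

Since $V(\hat\mu^t,\nu^t)\le0$, inequality (4) implies (2). Hence the risk is at most $\beta$.

For the regret, sum (4) over $t\le\tau$. Apply (5) with the point $z$ that Lemma 3.4 provides for $\mathbb E[\sum_{t\le\tau}\nu^t]/\mathbb E\tau\in\mathcal P'$. Both $\ell$ and $V$ are linear in $\nu$, and $0<F_\tau\le2R_0$. So for every $\mu\in\mathcal P$,
$$\mathbb E\sum_{t\le\tau}\big(V(\mu^t,\nu^t)-V(\mu,\nu^t)\big)\le\frac{vT}{2\lambda}+\lambda\log\frac{2R_0}\beta+\frac{2DR_0}\varepsilon+\beta+24D^4\sqrt{NT}.$$
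The right-hand side is at most $\sqrt{2vTL}+O(\sqrt T)$, and Exp3 adds at most $R_0$. ∎

### 3.3 Lower Bound

**Theorem 3.5.** *Let the game be transparent and regular. As $T\to\infty$ with $1/T\le\beta=o(\sqrt T)$,*
$$R^\star(T,\beta)\ge(\sigma-o(1))\sqrt{T\log(T/\beta^2)}.$$

The proof is in Appendix A.3. Every algorithm of risk $\beta$ has an implicit bankroll, namely the most that Bob can still win from it. While this bankroll is well below $\sqrt T$, Bob can punish any sizable departure from minimax play. Against near-minimax play, the dual of the program for $\sigma$ supplies a deviation that causes much regret per unit of evidence. Bob rescales this deviation over time, so that Alice's bankroll stays small until he has inflicted the claimed regret.

## 4 Opaque Games

### 4.1 Upper Bound

In an opaque game, Alice has to pay for information. The following bound holds in all games, and its constants are polynomial in the size of the game tree.

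**Theorem 4.1.** *In every game and for every $\beta>0$, Algorithm 2 has risk at most $\beta$ and regret at most*
$$1200\,N\Lambda\,T/\beta+2\sqrt{8N\Lambda T}.$$

**Our algorithm.** Alice runs exponential weights with a learning rate proportional to her bankroll. She follows its advice with probability roughly proportional to the *square* of her bankroll, and otherwise plays $\mu^\star$. Let $H$ denote entropy, $M=300N$ and $\theta_t=M(2T-t)/F_t$.

> **Algorithm 2 (Paid Probing).** Set $F_0=\beta$ and $\hat C^0=0\in\mathbb R^{\mathcal A}$. In rounds $t=1,2,\dots$, while $4\Lambda\le F_{t-1}<R_0$:
> 1. Set $q_a\propto\exp(-\hat C^{t-1}_a/\theta_{t-1})$, $\hat\mu=\sum_aq_aa$ and $p=\dfrac{F_{t-1}}{\theta_{t-1}(\Lambda+H(q))}$.
> 2. With probability $1-p$, play $\mu^\star$ and leave $F$ and $\hat C$ unchanged.
> 3. Otherwise, *probe*: play $\hat\mu$ and observe $o$. Set $F_t=F_{t-1}-c(o)$ and $\hat C^t=\hat C^{t-1}+\hat c$, where $\hat c_a=\dfrac1p\Big(\dfrac{(1+c(o))\,a(o)}{\hat\mu(o)}-1\Big)$.
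>
> Afterwards, run Exp3 if the bankroll is at least $R_0$, and play $\mu^\star$ otherwise.

Here $\mu^t=(1-p)\mu^\star+p\hat\mu$, and $p\le R_0^2/(MT\Lambda)\le1$. In an EFG, $\hat\mu$ and $H(q)$ are computed by dynamic programming over Alice's decision tree, as in Farina et al. (2022).

**Regret analysis.** Consider the potential
$$\Psi(C,\theta)=\theta\Big(\Lambda+\log\sum_ae^{-C_a/\theta}\Big),\qquad\Psi_t=\Psi(\hat C^t,\theta_t).$$
A winning probe suggests that Alice is missing gains, which raises $\Psi$. It also increases her bankroll, which lowers $\theta$ and hence $\Psi$. The choice of $p$ makes these effects cancel to first order. Appendix B.1 bounds the remainder and proves the following.

**Lemma 4.2.** *In every round of the loop, $\mathbb E_t\Psi_t\le\Psi_{t-1}$.*

*Proof of Theorem 4.1.* We have $V(\mu^t,\nu^t)\le pV(\hat\mu,\nu^t)=-\mathbb E_t\Delta F$, and the bankroll stays positive. So Lemma 2.4 bounds the risk.

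For the regret, assume $\beta<R_0$, since otherwise Alice simply runs Exp3. Let $\tau\ge0$ be the number of rounds in the loop. Her expected cost in these rounds is at most $\beta$. For every $a\in\mathcal A$, the increments of $\hat C_a$ have conditional mean $V(a,\nu^t)$. Also $\Psi_\tau\ge-\hat C_a^\tau+\theta_\tau\Lambda$, and $\theta_\tau\Lambda\ge T$ if $F_\tau<4\Lambda$. By Lemma 4.2,
$$-\mathbb E\sum_{t\le\tau}V(a,\nu^t)+T\Pr[F_\tau<4\Lambda]\le\Psi_0\le\frac{4M\Lambda T}\beta.$$
After round $\tau$, the conditional regret is at most $T$ if $F_\tau<4\Lambda$, and at most $R_0$ otherwise. The total is at most $4M\Lambda T/\beta+\beta+R_0$. ∎

The bound contains no factor $\log T$, so it is informative even for constant $\beta$. This settles the motivating question of Müller et al. (2025) in all games.

**Corollary 4.3.** *In every game there is an algorithm with risk at most $1$ that has the following property for all $\epsilon\in(0,1]$. If $T\ge512N\Lambda/\epsilon^2$ and Bob plays a fixed sequence with $\min_\mu\sum_tV(\mu,\nu^t)\le-\epsilon T$, then Alice's expected gain is at least*
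$$\frac{\epsilon^2T}{38400\,N\Lambda\log_2^2(2/\epsilon)}-1.$$

*Proof.* For $j\ge1$, let $\beta_j=4800N\Lambda2^j$. Run Algorithm 2 with budget $\beta_j$ with probability $1/(2j^2\beta_j)$. With the remaining probability, always play $\mu^\star$. The risk is at most $\sum_j1/(2j^2)<1$.

Take the least $j\ge1$ with $2^{-j}\le\epsilon$, so that $2^j\le2/\epsilon$. That run has regret at most $\epsilon T/2$, and therefore gains at least $\epsilon T/2$. All other runs together contribute an expected cost of at most $1$. ∎

### 4.2 Lower Bound

**Theorem 4.4.** *For every opaque game there is $c_0>0$ such that $R^\star(T,\beta)\ge c_0(\sqrt T+T/\beta)$ for all $T,\beta\ge1$. This holds even if Bob must play the same strategy in every round.*

We follow the segment from a minimax strategy to an exploitable mimic, and take two points at distance $s$ on either side of where it leaves $\mathcal M'$. Telling them apart takes about $s^{-2}$ observations off the equilibrium path. Each costs about $s$ against the unexploitable point, so Alice cannot afford them when $s\ll1/\beta$. The proof is in Appendix B.2.

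Among stationary opponents, mimics are the only obstacle.

**Proposition 4.5.** *In any game, run Algorithm 1 with $\beta=1$, $\varepsilon=\frac12$, $\lambda=\sqrt{T/\log T}$ and any fixed $D$ with $Z_1\neq\emptyset$. For large $T$, its risk is at most $1$. Against every fixed $\nu$ that is not a mimic, its regret is $O(\sqrt{T\log T})$, with a constant depending on $\nu$.*

The proof is in Appendix B.1.

## 5 Examples

**Proposition 5.1.** *If $S=\mathcal O$, or if Bob's minimax strategy is unique, then the game is transparent and regular.*

The first case is the full-support setting of Müller et al. (2025). The second includes Lebesgue-almost every matrix game. Indeed, both minimax strategies are unique on an open dense set of matrices (Bohnenblust et al., 1950). The complement is semialgebraic and nowhere dense, hence null.

**Win-or-lose games.** Suppose that actions $(a,b)$ give Alice a random cost $\pm1$ with mean $U_{a,b}\in(-1,1)$. She observes only her action and this cost. Risk is measured relative to the value $V^\star$ of $U$.

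**Corollary 5.2.** *Suppose both minimax strategies are unique, and let $\delta$ be the smallest nonzero probability in Alice's. As $T\to\infty$ with $1\le\beta=o(\sqrt T)$,*
$$R^\star(T,\beta)=\Big(\sqrt{(1-V^{\star2})(1/\delta-1)}+o(1)\Big)\sqrt{T\log(T/\beta^2)}.$$

Competing with the actions outside the support is thus free to leading order, however many there are. Appendix C proves both statements.

**Kuhn poker.** We use the equilibria found by Kuhn (1950). If Alice moves first, Bob's minimax strategy is unique, so the game is transparent and regular.

Suppose Alice moves second. Let $x_i$ be the probability that Bob bets with card $i$, and let $y_i\le1-x_i$ be the probability that he checks and then calls. All his minimax strategies have $y_J=0$ and $y_K=1-x_K$. The frequencies with which Alice faces a bet give the three pairwise sums of the $x_i$, and hence $x$.

After a check, Alice's minimax strategy bets with the King and sometimes with the Jack. This reveals $y_J+y_Q$ and $y_Q+y_K$. A mimic therefore has $y_K-y_J=1-x_K$. This forces $y_J=0$ and $y_K=1-x_K$, and then determines $y_Q$. So the mimic is itself a minimax strategy.

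Kuhn poker is thus transparent from both seats. Alice can risk one unit and have $O(\sqrt{T\log T})$ regret against all strategies.

**Entry deterrence.** Alice either stays out at cost $0$ or enters. Entering costs $1$ if Bob fights and $-1$ if he yields. Her only minimax strategy stays out, so always yielding is an exploitable mimic. This game is opaque.

## 6 Conclusion

Constant risk is compatible with sublinear regret exactly when no exploitable opponent can pass for an equilibrium player. In that case safety costs at most a factor $O(\sqrt{\log T})$ in regret. Otherwise the optimal regret is $\Theta(\sqrt T+T/\beta)$.

Some questions remain. For nontrivial transparent games that are irregular or have $\sigma=0$, our bounds leave a gap of up to $\sqrt{\log T}$. The sharp lower bound uses an adaptive opponent, and the constant may be smaller against oblivious ones. We also give no polynomial bound on the constant $D$, which enters the lower-order term of Theorem 3.2, and no efficient way to compute $\sigma$ in large EFGs.

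## A Deferred Proofs for Transparent Games

### A.1 From Tests to Bets

*Proof of Lemma 3.1.* (a) Suppose $\nu$ agrees on $S$ with $\nu^\star\in\mathcal M'$, and let $(\mu,w)$ be a certificate for $a$. Since $\mu$ and $w$ vanish outside $S$, we have $V(\mu,\nu)=V(\mu,\nu^\star)=0$ and
$$-V(a,\nu)\le\langle w,\nu\rangle=\langle w,\nu^\star\rangle\le0.$$
If every $a$ has a certificate, it follows that $\nu\in\mathcal M'$.

Conversely, let the game be transparent, and fix $a\in\mathcal A$ and $\mu\in\mathcal M^\circ$. Consider the linear program that maximizes $V(\mu,\nu)-V(a,\nu)$ over $(\nu,\nu^\star)\in\mathcal P'\times\mathcal M'$ subject to $\nu=\nu^\star$ on $S$. It is feasible, and its value is at most $0$. Dualizing the equality constraints gives $w'\in\mathbb R^S$ with
$$V(\mu,\nu)-V(a,\nu)\le\langle w',\nu\rangle-\langle w',\nu^\star\rangle\quad\text{for all }(\nu,\nu^\star)\in\mathcal P'\times\mathcal M'.$$
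Let $b=\max_{\nu^\star\in\mathcal M'}\langle w',\nu^\star\rangle$. Since $\langle\mu,\nu\rangle=1$ on $\mathcal P'$, the pair $(\mu,w'-b\mu)$ is a certificate.

(b) The maximum of $\langle w,\nu\rangle$ over $\nu\in\mathcal P'$, subject to $V(a,\nu)\ge0$ for all $a$, is at most $0$. By duality there are $y_a\ge0$ with $\langle w,\nu\rangle+\sum_ay_aV(a,\nu)\le0$ on $\mathcal P'$. For $D\ge\max\{1,\sum_ay_a\}$, take
$$\pi=\frac1D\Big(\sum_ay_aa+\Big(D-\sum_ay_a\Big)\mu^\star\Big)$$
and use $V(\mu^\star,\nu)\le0$. ∎

### A.2 Upper Bound

*Proof of Lemma 3.3.* We drop the index $t$ and write $F=F_{t-1}$ and $h=w(o)/\mu(o)$. The stake satisfies
$$Ds\le\varepsilon,\qquad s/F\le1/\lambda,\qquad s\,\Phi'(F)=1.$$
Hence $\mu\ge(1-\varepsilon)\hat\mu\ge1/(2D)$ on $S$, which gives
$$|h|\le2D^2,\qquad\mathbb E_th=\langle w,\nu\rangle,\qquad\mathbb E_th^2\le\frac{Q(\hat\mu,w;\nu)}{1-\varepsilon}.$$
In particular, $|\Delta F|/F\le2D^2/\lambda\le\varepsilon$, so $0<F_t\le2F$.

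By (3) and $V(\hat\mu,\nu)\le0$,
$$V(\mu,\nu)=(1-Ds)V(\hat\mu,\nu)+DsV(\pi,\nu)\le(1-\varepsilon)V(\hat\mu,\nu)-s\langle w,\nu\rangle.$$
Since $\mathbb E_t\Delta F=s\langle w,\nu\rangle$, this is the first inequality in (4).

For $|y|\le\varepsilon$ we have $\log(1+y)\ge y-y^2/(2-2\varepsilon)$. Taking $y=sh/F$ gives
$$\Delta\Phi\ge h-\frac{h^2}{2\lambda(1-\varepsilon)},\qquad\text{so}\qquad\mathbb E_t\Delta\Phi\ge\langle w,\nu\rangle-\frac{Q(\hat\mu,w;\nu)}{2\lambda'}.$$
This is the second inequality in (4).

For (5), note that $\lambda'\ge D^2$. On $Z$, the two nonzero partial derivatives of $\ell_o$ are therefore bounded by $1+D^2/2$ and $2$. So the gradients of $\ell_{o^t}/\mu^t(o^t)$ have norm at most $8D^3$. The diameter of $Z$ is at most $3D\sqrt N$.

With our step size, projected gradient descent has regret at most $8D^3\cdot3D\sqrt N\cdot\sqrt T$ on every sequence of at most $T$ such functions (Zinkevich, 2003). Finally, $\mathbb E_t[\ell_{o^t}(z)/\mu^t(o^t)]=\ell(z;\nu^t)$ for each $z$, and the event $t\le\tau$ is determined before round $t$. Taking expectations gives (5). ∎

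*Proof of Lemma 3.4.* For each $a$, choose a certificate $(\mu_a,w_a)$ with $Q(\mu_a,w_a;\cdot)<v$ on $\mathcal M'_a$. Set
$$\tilde w_a(o)=(1+\varepsilon)w_a(o)-2\varepsilon\mu_a(o)c(o).$$
This is a test, because $V(\mu_a,\cdot)=0$ on $\mathcal M'$. By continuity, we can fix $\varepsilon$ so small that $Q(\mu_a,\tilde w_a;\cdot)\le(1-\varepsilon)^2v$ on $\mathcal M'_a$ for all $a$. By Lemma 3.1(b), we can then fix $D$ so large that all pairs $(\mu_a,\tilde w_a)$ lie in $Z$.

Let $\mathcal C_a\subseteq\mathcal P'$ be the polytope of strategies to which $a$ is a best response. On $\mathcal C_a$, the function $e=-V(a,\cdot)$ is linear and nonnegative, and it vanishes exactly on $\mathcal M'_a$. Checking the vertices of $\mathcal C_a$, we find $K$ such that for all $a$,
$$\frac{Q(\mu_a,\tilde w_a;\nu)}{(1-\varepsilon)^2}\le v+Ke(\nu)\qquad(\nu\in\mathcal C_a).$$
Every $\nu$ lies in some $\mathcal C_a$. There, (1) gives $\langle\tilde w_a,\nu\rangle\ge(1-\varepsilon)V(\mu_a,\nu)+(1+\varepsilon)e(\nu)$. Hence
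$$\ell(\mu_a,\tilde w_a;\nu)\le-(1+\varepsilon)e(\nu)+\frac{v+Ke(\nu)}{2\lambda}\le-e(\nu)+\frac v{2\lambda}$$
for $\lambda\ge\lambda_0:=\max\{K/(2\varepsilon),2D^2/\varepsilon\}$. ∎

### A.3 Lower Bound

We first extract Bob's deviation from the dual of the program for $\sigma$.

**Lemma A.1.** *Suppose $0<\sigma<\infty$. There are $a\in\mathcal A$, $\bar\nu\in\mathcal M'_a$ and $d,u\in\mathbb R^{\mathcal O}$ such that:*

1. *$\bar\nu+sd\in\mathcal P'$ and $\bar\nu+su\in\mathcal M'$ for all small $s\ge0$;*
2. *$d(o)=u(o)$ whenever $o\in S$ and $\bar\nu(o)=0$;*
3. *$G(\mu)\ge\frac12\sigma^2+\frac12I(\mu)$ for all $\mu\in\mathcal M$, where*
$$G(\mu)=V(\mu,d)-V(a,d),\qquad I(\mu)=\sum_{o:\,\bar\nu(o)>0}\mu(o)\frac{(d(o)-u(o))^2}{\bar\nu(o)}.$$

*Proof.* Let $a$ attain the maximum in Definition 2.2. Since $\sigma>0$, the set $\mathcal M'_a$ is nonempty. Then $\sigma^2/2$ is the infimum of $b/2$ over $(\mu,w,b)\in\mathbb R_{>0}^S\times\mathbb R^S\times\mathbb R$, subject to:

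- $Q(\mu,w;\nu)\le b$ at the vertices of $\mathcal M'_a$;
- inequality (1) at the vertices of $\mathcal P'$;
- $\langle w,\nu\rangle\le0$ at the vertices of $\mathcal M'$;
- $\mu\in\mathcal M$.

A convex program with open domain and finite value has Lagrange multipliers if some feasible point satisfies all non-affine constraints strictly (Rockafellar, 1970, Theorem 28.2). Here only the first group is non-affine, and it is strict for large $b$.

The multipliers of the first group sum to $\frac12$, since the Lagrangian is bounded below in $b$. They therefore define a point $\bar\nu\in\mathcal M'_a$. Weighting the vertices in the next two groups by their multipliers gives vectors $\alpha_1\nu_1$ and $\alpha_2\nu_2$, with $\alpha_i\ge0$, $\nu_1\in\mathcal P'$ and $\nu_2\in\mathcal M'$. The terms of the last group are nonpositive on $\mathcal M^\circ$. Thus, for all $\mu\in\mathcal M^\circ$ and $w\in\mathbb R^S$,
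$$\tfrac12Q(\mu,w;\bar\nu)+\alpha_1\big(V(\mu,\nu_1)-V(a,\nu_1)\big)-\langle w,\alpha_1\nu_1-\alpha_2\nu_2\rangle\ge\tfrac12\sigma^2.\tag{6}$$

Put $d=\alpha_1(\nu_1-\bar\nu)$ and $u=\alpha_2(\nu_2-\bar\nu)$, which gives item 1. If $o\in S$ and $\bar\nu(o)=0$, then the left side of (6) is affine in $w(o)$ and bounded below. This gives item 2.

For item 3, take $w=\mu(d-u)/\bar\nu$ where $\bar\nu>0$, and $w=0$ elsewhere. By item 2, $\langle w,\bar\nu\rangle=\langle\mu,d-u\rangle=0$. So both $Q(\mu,w;\bar\nu)$ and the inner product in (6) equal $I(\mu)$. The middle term equals $G(\mu)$, because $V(\mu,\bar\nu)=V(a,\bar\nu)=0$. This proves item 3 on $\mathcal M^\circ$, and by continuity on $\mathcal M$. ∎

*Proof of Theorem 3.5.* We may assume $\sigma>0$. Fix $v\in(0,\sigma^2)$ and $\zeta\in(0,1)$. By Lemma A.1 and compactness of $\mathcal P$, there are $\rho\in(0,1)$ and $\xi>0$ such that, with $\kappa=1/(1-\rho)$,
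$$G(\mu)\ge\frac v2+\frac\kappa2I(\mu)+\xi\quad\text{whenever }\max_\nu V(\mu,\nu)\le\xi.\tag{7}$$
Let $\mathcal O_1=\{o\notin S:\bar\nu(o)=0\}$ and $m_1(\mu)=\sum_{o\in\mathcal O_1}\mu(o)$. By regularity, every pure strategy with $m_1>0$ has positive cost against $\bar\nu$. So there is $\gamma_1>0$ with
$$V(\mu,\bar\nu)\ge\gamma_1m_1(\mu)\quad\text{for all }\mu\in\mathcal P.\tag{8}$$
Let $L=\log(\sqrt T/\beta)$, so that $L\to\infty$ and $L=O(\log T)$. Fix an algorithm with risk at most $\beta$. All estimates below are uniform over algorithms, rounds and histories, and we take $T$ large.

*Step 1: Alice's implicit bankroll.* For a history of length $t$, let $F_t$ be the largest expected cost that Bob can inflict in the remaining rounds. Then $F_0\le\beta$. Also $F_t\ge0$, since Bob can play a minimax strategy. Set
$$\bar W=2\beta e^{(1-\zeta/2)L}=2\sqrt T\,e^{-\zeta L/2},\qquad W_t=\min\{F_t+\beta,\bar W\}\ge\beta.$$
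Let $W_{t+1}(o)$ be the value after the next observation $o$. If $W_t<\bar W$, backward induction gives
$$\sum_o\mu^{t+1}(o)\nu'(o)W_{t+1}(o)\le W_t-V(\mu^{t+1},\nu')\quad\text{for all }\nu'\in\mathcal P'.\tag{9}$$

*Step 2: Bob's strategy.* Bob tracks the regret $g_t$ that he still wants to inflict, starting from $g_0=\sqrt{2v(1-\zeta)LT}$. Let
$$n_t=T-t,\qquad y_t=\frac{g_t^2}{2vn_t},\qquad s_t=\frac{g_t}{vn_t}.$$
Let $\tau$ be the first time at which $g_t\le\zeta g_0$ or $W_te^{y_t}\ge\bar W$. For $t<\tau$, Bob computes $\mu=\mu^{t+1}$ from the history and acts as follows.

- *Punish.* If $\max_\nu V(\mu,\nu)>\xi$, he plays a maximizer and sets $r=-1$.
- *Deviate.* Otherwise, he plays $\bar\nu+s_td$ and sets $r=s_tG(\mu)$.

He then sets $g_{t+1}=g_t-r$. In both cases Alice's regret to $a$ in this round is at least $r$. In the second case, this follows from $V(\mu,\bar\nu)\ge0=V(a,\bar\nu)$. After round $\tau$, Bob plays $\bar\nu$, so her regret to $a$ no longer decreases.

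For $t<\tau$ we have $y_t\le\log(\bar W/\beta)\le L$ and $g_t>\zeta g_0$. Therefore
$$n_t=\frac{g_t^2}{2vy_t}\ge\zeta^2(1-\zeta)T,\qquad g_t\le\sqrt{2vLT},\qquad s_t=\Theta\big(\sqrt{L/T}\big).$$
In particular, $\tau<T$. Moreover $s_t\to0$, $s_tn_t\to\infty$ and $s_t\bar W\to0$. Dropping the index $t$, a direct calculation gives
$$y_{t+1}-y_t=\frac n{n-1}\Big(-sr+\frac{vs^2}2+\frac{r^2}{2vn}\Big).\tag{10}$$

*Step 3: $(W_te^{y_t})^\rho$ is a supermartingale up to time $\tau$.* Let $t<\tau$, $W=W_t$ and $Y=W_{t+1}/W$. The increment (10) is known before the observation. So we must show that the conditional mean of $Y^\rho$ is at most $e^{-\rho(y_{t+1}-y_t)}$.

When Bob punishes, the increment is at most $2s$. Jensen's inequality, (9) and $s\bar W\to0$ give
$$\mathbb EY^\rho\le(1-\xi/W)^\rho\le e^{-\rho\xi/\bar W}\le e^{-2\rho s}.$$

When Bob deviates, we compare his strategy with the minimax strategy $\nu'=\bar\nu+su$. Let $P$ and $P'$ be the laws of the observation under $\bar\nu+sd$ and $\nu'$, and write $m_1=m_1(\mu)$. Both laws give $\mathcal O_1$ mass $O(sm_1)$. Outside $\mathcal O_1$ we have $P=(1+k)P'$. Here $k=s(d-u)/\nu'=O(s)$ where $\bar\nu>0$, and $k=0$ elsewhere, by item 2 of Lemma A.1. Consequently
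$$\sum_{o\notin\mathcal O_1}P'k=P'(\mathcal O_1)-P(\mathcal O_1)=O(sm_1),\qquad\sum_{o\notin\mathcal O_1}P'k^2=s^2I(\mu)+O(s^3).$$
The weighted AM–GM inequality gives
$$(1+k)Y^\rho\le\rho Y+(1-\rho)(1+k)^\kappa=\rho Y+1-\rho+k+\tfrac12\rho\kappa k^2+O(s^3).$$
Sum this against $P'$ outside $\mathcal O_1$ and apply (9). On $\mathcal O_1$, use $Y^\rho\le\bar W/W$. Since $\bar W/W\ge1$, we obtain
$$\mathbb EY^\rho\le1+\tfrac12\rho\kappa s^2I(\mu)+O(s^3)+\frac{O(s\bar Wm_1)-\rho V(\mu,\nu')}W.$$
The point $\nu'$ is the midpoint of $\bar\nu$ and $\bar\nu+2su\in\mathcal M'$. Hence (8) gives $V(\mu,\nu')\ge\gamma_1m_1/2$, and the last fraction is nonpositive because $s\bar W\to0$. By (10), $y_{t+1}-y_t=s^2(v/2-G(\mu))+o(s^2)$. Together with (7), this yields
$$e^{\rho(y_{t+1}-y_t)}\,\mathbb EY^\rho\le\exp\big(\rho s^2(-\xi+o(1))\big)\le1.$$

*Step 4: Conclusion.* We have $W_0e^{y_0}\le2\beta e^{(1-\zeta)L}=\bar We^{-\zeta L/2}$. By optional stopping and Markov's inequality,
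$$\Pr[W_\tau e^{y_\tau}\ge\bar W]\le e^{-\rho\zeta L/2}\to0.$$
So $g_\tau\le\zeta g_0$ with probability $1-o(1)$. In every case, $g_\tau\le\sqrt{2vLT}+1=O(g_0)$. Alice's expected regret to $a$ is thus at least
$$g_0-\mathbb Eg_\tau\ge(1-\zeta-o(1))\sqrt{(1-\zeta)\,vT\log(T/\beta^2)}.$$
Letting $\zeta\to0$ and $v\to\sigma^2$ completes the proof. ∎

## B Deferred Proofs for Opaque Games

### B.1 Upper Bound

*Proof of Lemma 4.2.* Write $F=F_{t-1}\ge4\Lambda$, $\theta=\theta_{t-1}$ and $J=\Lambda+H(q)\in[\Lambda,2\Lambda]$, so that $p\theta=F/J$. Let $\tilde\theta=\theta F/F_t\in[\theta/2,2\theta]$. Then $\theta_t=\tilde\theta-M/F_t$.

The derivative of $\Psi$ in its second argument equals $\Lambda$ plus the entropy of the corresponding weights, so it is at least $\Lambda$. Therefore
$$\Psi_t\le\Psi(\hat C^t,\tilde\theta)-\frac{M\Lambda}{2F}.\tag{11}$$
It remains to bound $\Gamma=\Psi(\hat C^t,\tilde\theta)-\Psi_{t-1}$, which is zero unless Alice probes.

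Consider a probe with cost $c=c(o)$, and put $k=c/F$. Then
$$\theta/\tilde\theta=1-k,\qquad\tilde\theta-\theta=k\tilde\theta,\qquad\sum_aq_a\hat c_a=c/p=k\theta J.$$
Let $z_a=\log(1/q_a)/\Lambda$ and $Y_a=k\Lambda z_a-\hat c_a/\tilde\theta$. Substituting into $\Psi$ and using $\log x\le x-1$, we get
$$\Gamma=k\tilde\theta\Lambda+\tilde\theta\log\sum_aq_ae^{Y_a}\le kJ(\tilde\theta-\theta)+\tilde\theta\sum_aq_a\big(e^{Y_a}-1-Y_a\big).$$
The first term equals $k^2J\tilde\theta\le2\tilde\theta\Lambda^2/F^2$. For the second, we distinguish two cases.

- If $Y_a\le0$, then $e^{Y_a}-1-Y_a\le Y_a^2/2\le(\Lambda z_a/F)^2+\hat c_a^2/\tilde\theta^2$.
- If $Y_a>0$, then $\hat c_a\ge-1/p$ gives $Y_a\le(\Lambda/F)(z_a+4)\le1+z_a/4$. Hence $e^{Y_a}-1-Y_a\le\frac12Y_a^2e^{Y_a}\le22(\Lambda/F)^2e^{z_a}$.

In both cases the term is at most $22(\Lambda/F)^2e^{z_a}+\hat c_a^2/\tilde\theta^2$. Moreover, $\sum_aq_ae^{z_a}=\sum_aq_a^{1-1/\Lambda}\le|\mathcal A|^{1/\Lambda}\le e$. So after a probe,
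$$\Gamma\le\frac{124\,\theta\Lambda^2}{F^2}+\frac2\theta\sum_aq_a\hat c_a^2.$$
A probe with observation $o$ has probability $p\hat\mu(o)\nu^t(o)$. Since $a(o)^2\le a(o)$, it satisfies $\sum_aq_a\hat c_a^2\le p^{-2}(4/\hat\mu(o)+1)$. Hence
$$\mathbb E_t\Gamma\le\frac{124\,p\theta\Lambda^2}{F^2}+\frac{2(4N+1)}{p\theta}\le\frac{144N\Lambda}F\le\frac{M\Lambda}{2F}.$$
Combining this with (11) proves the lemma. ∎

*Proof of Proposition 4.5.* Lemmas 2.4 and 3.3 bound the risk.

If $\nu$ is not a mimic, some $w\in\mathbb R^S$ strictly separates it from $\mathcal M'$. After subtracting a multiple of $\mu^\star$, this $w$ is a test with $\langle w,\nu\rangle>0$. By Lemma 3.1(b), we may scale it down so that $w\in Z_2$.

Let $\mu$ minimize $V(\cdot,\nu)$ over $Z_1$. Combine the second inequality of (4) with (5) for $z=(\mu,w)$. Since $V(\hat\mu^t,\nu)\ge V(\mu,\nu)$, we get
$$\langle w,\nu\rangle\,\mathbb E\tau\le\Phi(2R_0)-\Phi(1)+O(T/\lambda)+O(\sqrt T)=O(\sqrt{T\log T}).$$
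The regret is at most $2\mathbb E\tau+R_0$. ∎

### B.2 Lower Bound

We use strict complementarity (Goldman and Tucker, 1956). It states that Bob has a minimax strategy $\nu^\dagger$ with $V(a,\nu^\dagger)>0$ for every pure strategy $a$ that occurs in no minimax mixture of Alice.

Let $m(\mu)=\sum_{o\notin S}\mu(o)$. A pure strategy with $m(a)>0$ occurs in no such mixture. So there is $\gamma\in(0,1)$ with
$$V(\mu,\nu^\dagger)\ge\gamma\,m(\mu)\quad\text{for all }\mu\in\mathcal P.\tag{12}$$

*Proof of Theorem 4.4.* Take $\nu_0\in\mathcal M'$ and $\nu_1\notin\mathcal M'$ that agree on $S$. Mix both with the same small amount of $\nu^\dagger$, and decrease $\gamma$. We may then assume that $\nu_0$ satisfies (12).

Let $\nu_r=(1-r)\nu_0+r\nu_1$. These strategies agree on $S$, so
$$|V(\mu,\nu_r)-V(\mu,\nu_{r'})|\le|r-r'|\,m(\mu).\tag{13}$$
Thus $r_0=\max\{r\in[0,1]:\nu_r\in\mathcal M'\}$ lies in $[\gamma,1)$. Let $s_0=\frac12\min\{r_0,1-r_0\}$, and for $0<s\le s_0$ put $\nu_\pm=\nu_{r_0\pm s}$.

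The function $r\mapsto e(\nu_r)$ is convex and piecewise linear. It is zero at $r_0$ and positive beyond. Hence $e(\nu_+)\ge\eta s$ for a constant $\eta>0$. Writing $\nu_-$ as a convex combination of $\nu_0$ and $\nu_{r_0}$, and then using (13), we find
$$V(\mu,\nu_-)\ge s\gamma\,m(\mu),\qquad V(\mu,\nu_+)\ge-\frac2\gamma V(\mu,\nu_-).\tag{14}$$
Also $\nu_+(o)\ge s_0|\nu_1(o)-\nu_0(o)|$. Bounding the KL divergence by the $\chi^2$-divergence, the laws of one observation therefore satisfy
$$\mathrm{KL}(\mu\nu_-\,\|\,\mu\nu_+)\le\frac{4s^2}{s_0}m(\mu)\le\frac{4s}{s_0\gamma}V(\mu,\nu_-).$$

Consider an algorithm with risk at most $\beta$ and regret $R$ against stationary opponents. Let $Y=\sum_tV(\mu^t,\nu_-)\ge0$, and let $\varrho$ be its mean when Bob always plays $\nu_-$. Then $\varrho\le\min\{\beta,R\}$.

For any $b\ge\max\{1,\varrho\}$, choose $s=s_0\gamma/(32b)$. By the chain rule, the KL divergence between the histories under $\nu_-$ and $\nu_+$ is at most $\frac18$. By Markov's and Pinsker's inequalities, $Y\le4\varrho$ holds with probability at least $\frac12$ under $\nu_+$.

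The sum $\sum_t(V(\mu^t,\nu_+)+e(\nu_+))$ is always nonnegative. By (14), it is at least $\eta sT-8\varrho/\gamma$ on this event. So $R\ge\frac12\eta sT-4R/\gamma$, which gives $R\ge c_1T/b$ for a constant $c_1\in(0,1]$.

Taking $b=\beta$ yields $R\ge c_1T/\beta$. Taking $b=\max\{1,R\}$ yields $R\ge c_1\sqrt T$. ∎

**Remark B.1.** In any game, if $e$ is affine on $\mathcal P'$, then a best response to a relative interior point is a best response everywhere, and $R^\star=0$. Otherwise, $e$ has a kink at a relative interior point $\nu$ along some direction $d$. For every $\mu$, the one-round regrets against $\nu\pm sd$ then sum to $\Omega(s)$, while the one-round KL divergence is $O(s^2)$. The standard two-point argument with $s=\Theta(T^{-1/2})$ gives $R^\star=\Omega(\sqrt T)$ for every $\beta$.

## C Deferred Proofs for the Examples

*Proof of Proposition 5.1.* The case $S=\mathcal O$ is immediate. Suppose that $\mathcal M'=\{\nu^\dagger\}$, and let $\nu$ be a mimic. Then $|V(\mu,\nu)-V(\mu,\nu^\dagger)|\le m(\mu)$ for all $\mu$. By (12), $(1-\gamma)\nu^\dagger+\gamma\nu$ is a minimax strategy, so $\nu=\nu^\dagger$. Also by (12), every best response to $\nu^\dagger$ vanishes outside $S$, which gives regularity. ∎

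*Proof of Corollary 5.2.* By Proposition 5.1 and Theorem 2.3, it suffices to compute $\sigma$. Rescaling the costs rescales $\sigma$, $R^\star$ and $\beta$ together, so we may work with the shifted matrix $\bar U=U-V^\star$.

Let $\mu^\star$ and $\nu^\star$ be the minimax strategies, viewed as distributions over actions, with supports $I$ and $J$. By strict complementarity, actions outside $I$ are strictly suboptimal against $\nu^\star$, and actions outside $J$ are strictly suboptimal against $\mu^\star$. In particular, $\mathcal M'_a=\emptyset$ for $a\notin I$.

Fix $a\in I$. The observations in $S$ are the pairs $(i,c)\in I\times\{\pm1\}$. Every $w\in\mathbb R^S$ can be written as $w(i,c)=\mu_i^\star z_i+y_i(c-V^\star)$ with $y,z\in\mathbb R^I$. Then
$$\langle w,\nu\rangle=\sum_i\mu_i^\star z_i+y^\top\bar U\nu,\qquad Q(\mu^\star,w;\nu^\star)=\sum_i\mu^\star_iz_i^2+(1-V^{\star2})\sum_i\frac{y_i^2}{\mu_i^\star}.$$

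Suppose $(\mu^\star,w)$ is a certificate for $a$. The test condition and (1), both evaluated at $\nu^\star$, give $\sum_i\mu^\star_iz_i=0$. Put $x=y-\mu^\star+e_a$, where $e_a$ is the unit vector. Condition (1) now says that $x^\top\bar U\ge0$. Since $x^\top\bar U\nu^\star=0$, equality holds in the columns $J$.

It follows that $\mu^\star+t\,(x-(\sum_ix_i)\mu^\star)$ is a minimax strategy for small $t$. By uniqueness, $x$ is a multiple of $\mu^\star$. Hence $y=\alpha\mu^\star-e_a$ for some $\alpha\in\mathbb R$, and
$$Q(\mu^\star,w;\nu^\star)\ge(1-V^{\star2})\Big(\alpha^2-2\alpha+\frac1{\mu_a^\star}\Big)\ge(1-V^{\star2})\Big(\frac1{\mu^\star_a}-1\Big).$$
The choice $z=0$, $\alpha=1$ is a certificate and attains this bound. Maximizing over $a\in I$ gives $\sigma^2=(1-V^{\star2})(1/\delta-1)$. ∎
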